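# Predicting Long-Term Policy Value Without Surrogacy: A Sharp Coverage Threshold for Hidden Markov Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy with novel actions cannot be evaluated from historical data alone, and running it for the full horizon $H$ may take years. Surrogate methods shorten the experiment by assuming that, given the first $h$ steps, the new and old policies have the same expected future return. We show when this assumption can be dropped. We consider bounded additive rewards and a possibly hidden state that is a time-homogeneous Markov chain under each policy, on a state space of any size, with a bounded initial density. Suppose the new policy's short state trajectories are within Rényi divergence $\kappa$ per step of the historical ones. Suppose also that the historical dynamics contract by a factor $\lambda$, either outside boundedly many directions or on all sufficiently rare sets of states. If $\kappa<\log(1/\lambda)$, the new policy's reward curve has a bounded number $k$ of slow modes. Any window above order $\log(H/\varepsilon)$ then gives the value to accuracy $\varepsilon$ from $\tilde O((H/h)^{4k-4}/\varepsilon^2)$ trajectories, even if the new policy does not mix. The threshold is sharp: at $\kappa=\log(1/\lambda)$, every window shorter than $H$ leaves the value unidentified in some model. Below the threshold, a logarithmic window can be necessary, and the exponent cannot in general be lowered below $4k-7$.

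## 1 Introduction

Off-policy evaluation needs the logged data to contain the actions of the policy being evaluated. A new drug or a new tutoring tool breaks this requirement, so the new policy has to be tried. The outcome of interest often accrues over years, while the trial lasts weeks.

Nam, Nie, Gao, Syrgkanis and Brunskill (2024) combine such a short trial with long historical trajectories under two main assumptions. *Coverage* says that the short state trajectories of the new policy also occur under the behavioral policy. *Soft surrogacy* says that, given such a trajectory, both policies have the same expected future return. Coverage concerns the period that is observed. Soft surrogacy concerns the period that is not, and it typically fails for a treatment that keeps acting after the trial.

Some assumption is needed, because a new policy could start a hidden countdown and change the rewards only when it ends. But a long countdown must steer the process through a long sequence of rare sets of states. If the historical dynamics tend to leave such sets, this steering makes the two trajectory laws diverge at every step. Coverage limits that divergence. We prove that this one comparison controls every kind of delayed effect.

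Our model has a possibly hidden state that is a time-homogeneous Markov chain under each policy, and rewards in $[0,1]$. Let $\kappa$ be the per-step Rényi divergence between the two laws of the short state trajectory. Let $\lambda$ be the historical contraction factor, outside boundedly many directions or on rare sets. Our results are as follows.

- **Below the threshold.** If $\kappa<\log(1/\lambda)$, the expected rewards of the new policy obey a linear recurrence of bounded order $k$, up to an error exponentially small in the window (Theorem 1). Given $k$, fitting this recurrence predicts the whole reward curve from a window logarithmic in $H$ and a sample polynomial in $H/h$ (Theorem 2). The size of the state space does not enter, and the bound on the initial density enters logarithmically.
- **At the threshold.** If $\kappa=\log(1/\lambda)$, unlimited data from a window $h<H$ need not identify the value (Theorem 3). The same theorem shows that the window length and the sample-size exponent below the threshold are nearly optimal in the worst case.
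- **With observed surrogates.** Suppose the population starts in its historical steady state and coverage satisfies a stronger bound in every state. Then bounded features that are only approximate surrogates under the *behavioral* policy give an estimator needing $\tilde O(H^2/\varepsilon^2)$ trajectories (Theorem 4).

Apart from time-homogeneity, nothing is assumed about the new policy beyond the observation window.

## 2 Related Work

Surrogate methods assume that short-term measurements account for the long-term effect (Prentice, 1989; Athey et al., 2019). Battocchi et al. (2021) treat novel treatments, and Nam et al. (2024) treat policies that keep acting. Sigerson et al. (2026) list continuing treatments that violate surrogacy among the open challenges of industrial experimentation. Tran et al. (2024) avoid surrogacy when the Markov state is observed and a value function or density ratio can be learned. We require neither condition. Our model is not comparable with that of Nam et al., who allow arbitrary non-Markov dynamics.

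Other work restricts the dynamics. Hu and Wager (2023) allow hidden states but assume that the target policy mixes. Farias et al. (2022) expand in the size of the intervention and retain a second-order bias. Smoothness of the reward curve alone gives slow rates: for completely monotone curves, an error $\epsilon$ on $[0,h]$ can become $\epsilon^{(2/\pi)\arcsin(h/H)}$ at $H$ (Brown and Grabovsky, 2024). Our bound is linear in the sampling error.

The closest mathematical results are qualitative. Domination by a compact positive operator transfers compactness (Dodds and Fremlin, 1979), and hyperbounded Markov operators have essential spectral radius below one (Miclo, 2015; Glück, 2020). Theorem 1 gives an explicit number of modes and an explicit remainder from a bound on one trajectory divergence. To our knowledge, this theorem and the threshold are new.

Several tools are borrowed. We use the bases of Lewis (1978), the squared inner products of Barak et al. (2011), and Gaussian rounding in the spirit of Louis et al. (2012). Lemma 5 is a version of a classical inequality of Turán (1984). Our first estimator is a form of Prony's method. The second is the transfer-tensor form (Cerrillo and Cao, 2014) of Mori's (1965) memory expansion.

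## 3 Problem Setting & Notation

The state $X_t$ takes values in a standard Borel space and starts from $d_0$. It is a Markov chain with kernel $B$ under the behavioral policy $\pi_b$ and kernel $P$ under the target policy $\pi_e$. Neither kernel depends on time. The policies may use disjoint actions, and any memory they use is counted as part of the state.

At each step we see an observation generated from $X_t$. It includes a reward $R_t\in[0,1]$ with conditional mean $r(X_t)$. The state itself may be hidden. We want to estimate
$$y_t=\mathbb E_{\pi_e}R_t\quad(1\le t\le H),\qquad V^{\pi_e}=\frac1H\sum_{t=1}^H y_t$$
from $n$ independent trajectories of $\pi_e$, observed at times $0,\dots,h$ with $h\le H$. Put $\ell=\lceil h/2\rceil$.

Fix a probability measure $\mu$ such that $d_0\le W\mu$ and $B$ acts boundedly on $L^2(\mu)$. If $d_0$ is stationary for $B$, we can take $\mu=d_0$ and $W=1$. The historical occupancy with discount $1-1/H$ is always available, with $W=H$ and $\|B\|^2\le H/(H-1)$.

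We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm and $|\cdot|$ for the Euclidean norm. The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(Q\|Q')=\frac1{\alpha-1}\log\mathbb E_{Q'}(dQ/dQ')^\alpha .$$

## 4 Assumptions

**Assumption 1 (Short-horizon coverage).** For some $\alpha>1$, the laws of $(X_0,\dots,X_\ell)$ under the two policies satisfy $D_\alpha(\mathbb P_{\pi_e}\|\mathbb P_{\pi_b})\le\kappa\ell$.

For $\alpha=2$, this bounds the second moment of the trajectory density ratio. It is a quantitative form of the coverage assumption of Nam et al., imposed on the full state. If part of the state is hidden, it is stronger than coverage of the observations. It holds, for example, if $D_\alpha(P(x,\cdot)\|B(x,\cdot))\le\kappa$ for all $x$.

The second assumption compares $\kappa$ with a property of the historical dynamics. Using operator norms on $L^2(\mu)$, define
$$\sigma_i=\inf_{\operatorname{rank}F<i}\|B-F\|,\qquad \omega(s)=\sup_{\mu(A)\le s}\|\mathbf 1_AB\mathbf 1_A\|.$$
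In steady state, the singular values $\sigma_i$ are the canonical correlations between consecutive historical states. The function $\omega$ measures how well rare sets retain the process. Let
$$\beta_N=\min\Big\{\frac1N\sum_{i=1}^N\sigma_i,\ \ \inf_{0<s\le1}\Big(\omega(s)+\frac{4\sigma_1}{\sqrt{sN}}\Big)\Big\}.\tag{1}$$

**Assumption 2 (Historical forgetting).** For a known integer $k\ge1$, we have $e^\kappa\beta_{k+1}\le\vartheta<1$.

This does not require $B$ to be ergodic or reversible. Throughout, we set
$$a=\max\{2,\ \alpha/(\alpha-1),\ \log(2k+2)\}.$$

## 5 Estimators

### 5.1 Slow-mode estimator

Let $S$ denote the shift, $(Sx)_t=x_{t+1}$. Let $\mathcal E_k$ be the set of real sequences $(x_t)_{t\ge\ell}$ with $\chi(S)x=0$ for some real monic polynomial $\chi$ that has degree at most $k$, vanishes at $1$, and has all its roots in $|z|\le1+1/H$.

> **Algorithm 1.**
> 1. Run $\pi_e$ for $h$ steps on $n$ subjects. Let $\bar y_t$ be the mean reward at time $t$.
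> 2. Choose $\hat x\in\mathcal E_k$ to minimize $\max_{\ell\le t\le h}|\hat x_t-\bar y_t|$.
> 3. Set $\hat y_t=\bar y_t$ for $t<\ell$ and $\hat y_t=\hat x_t$ for $t\ge\ell$. Return $\hat V_{\rm slow}=H^{-1}\sum_{t=1}^H\hat y_t$.

For $h\ge4k$ the minimum exists, because the polynomials form a compact set and the objective bounds the $k$ initial values. Historical information enters only through $k$.

### 5.2 Surrogate memory estimator

Suppose we also observe features $\phi(X_t)\in\mathbb R^d$ that are orthonormal in $L^2(\mu)$ and whose span contains $1$ and $r$. We treat the historical moments $b_1=\mathbb E_\mu\phi$ and $b_r=\mathbb E_\mu[r\phi]$ as known.

Set $\hat G_0=I$. For $1\le t\le h$, let $\hat G_t$ be the sample mean of $\phi(X_0)\phi(X_t)^\top$. Then compute
$$\hat K_t=\hat G_t-\sum_{j=1}^{t-1}\hat K_j\hat G_{t-j}\quad(t\le h),\qquad \hat G_t=\sum_{j=1}^h\hat K_j\hat G_{t-j}\quad(t>h).$$
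The estimate $\hat V_{\rm mem}$ is $H^{-1}\sum_{t=1}^Hb_1^\top\hat G_tb_r$, clipped to $[0,1]$.

## 6 Theory

All proofs are in Appendix A. The first result shows that a covered policy has only boundedly many slow modes.

**Theorem 1 (Coverage bounds memory).** Under Assumptions 1 and 2, if $\ell\ge k$, there is a unit vector $(c_0,\dots,c_k)$ such that, for every measurable $f$ with $|f|\le1$ and every $t\ge\ell-k$,
$$\Big|\sum_{i=0}^kc_i\,\mathbb E_{\pi_e}f(X_{t+i})\Big|\le(k+1)^{k+1}\,W\,\vartheta^{\ell/a}.$$

The modes may decay arbitrarily slowly and need not be slow under $\pi_b$. Only their number is restricted.

**Theorem 2 (Prediction without surrogacy).** Under Assumptions 1 and 2, if $4k\le h\le H$, then with probability at least $1-\delta$,
$$\max_{1\le t\le H}|\hat y_t-y_t|\le\underbrace{24\Big(\frac{22H}{h}\Big)^{2k-2}\sqrt{\frac{\log(2h/\delta)}{2n}}}_{\text{sampling error}}+\underbrace{(4H)^{4k}\,W\,\vartheta^{h/(2a)}}_{\text{bias}}.$$
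The same bound holds for $|\hat V_{\rm slow}-V^{\pi_e}|$.

The bias sets a minimum window. Beyond it, a longer window reduces the sample needed, provided Assumption 1 holds for that window. With a window of $10\%$ of the horizon and fixed $k,\alpha,\vartheta,W$, the error is $O(\sqrt{\log(H/\delta)/n})+e^{-\Omega(H)}$.

**Corollary 1 (The threshold).** Let $0<\lambda<1$, and suppose Assumption 1 holds with $\kappa<\log(1/\lambda)$. Then Assumption 2 holds with
$$k=\Big\lfloor\frac{d(\sigma_1-\lambda)}{e^{-\kappa}-\lambda}\Big\rfloor\ \text{ if }\sigma_{d+1}\le\lambda,\qquad k=\Big\lfloor\frac{16\sigma_1^2}{s(e^{-\kappa}-\lambda)^2}\Big\rfloor\ \text{ if }\omega(s)\le\lambda,$$
and $\vartheta$ depends only on the parameters displayed. For $4k\le h\le H$, Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\delta$ whenever
$$h\ge\frac{2a\,\big(4k\log(4H)+\log(2W/\varepsilon)\big)}{\log(1/\vartheta)},\qquad n\ge1152\Big(\frac{22H}h\Big)^{4k-4}\frac{\log(2h/\delta)}{\varepsilon^2}.$$
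The hypothesis on $\kappa$ holds for some $\alpha>1$ if $\sup_x\mathrm{KL}(P(x,\cdot)\|B(x,\cdot))<\log(1/\lambda)$ and the one-step density ratios have uniformly bounded second moments.

The next theorem shows that little can be improved. In each part the observation is the reward. The two models share $B$, $d_0$ and $r$, so no amount of historical data distinguishes them.

**Theorem 3 (Lower bounds).**

(i) *The threshold is sharp.* Let $0<\lambda<1$ and $1\le h<H$. There are two models with $d_0=\mu$ stationary for $B$, $\sigma_2\le\lambda$, $\omega(s)\le\lambda+s$ and $P\le B/\lambda$. Their observations up to time $h$ have the same law, and their values differ by at least $(1-\lambda)(1-h/H)^2/16$. Assumption 1 holds in both with $\kappa=\log(1/\lambda)$ and every $\alpha$.

(ii) *A logarithmic window can be necessary.* Let $1\le h\le\log_{16}H$. There are two models satisfying Assumptions 1 and 2 with $\kappa=\log2$, $k=27$, $\vartheta=3/4$ and $W=3$. Their observations up to time $h$ have the same law, and their values differ by at least $1/24$.

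(iii) *The exponent is optimal to within three.* Let $k\ge2$ and $0<\kappa\le\log k$. There are $c_k>0$ and $H_0(k,\kappa)$ such that the following holds for $H\ge H_0$, $1\le h\le H$ and $\varepsilon\le c_k$. Suppose an estimator has error at most $\varepsilon$ with probability at least $2/3$ in every model satisfying Assumptions 1 and 2 with $\vartheta=k/(k+1)$ and $W=1$. Then $n\ge c_k(H/h)^{4k-7}/\varepsilon^2$.

Observing the state does not remove the obstruction in (i). Appendix A.4 shows that the sample size must then grow with the number of states.

The exponent in Theorem 2 is large when the historical process has many slow directions. If those directions are observed and coverage is tighter, they do not affect the exponent.

**Theorem 4 (Approximate historical surrogates).** In the setting of Section 5.2, let $d_0=\mu$ be stationary for $B$ and let $|\phi|\le\Phi$. Let $Q$ project onto the orthogonal complement of the features in $L^2(\mu)$. Suppose that
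$$\|QB\|\le\lambda<1,\qquad \sup_xD_2(P(x,\cdot)\|B(x,\cdot))\le\log C,\qquad C<\frac2{1+\lambda}.$$
Then $\rho=\lambda+\sqrt{(C-1)(1-\lambda^2)}<1$. With $\Gamma=3/(1-\rho)$ and probability at least $1-\delta$,
$$|\hat V_{\rm mem}-V^{\pi_e}|\le8H\Phi^2\Big(\Gamma\rho^h+2\Gamma^2h\Phi^2\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}\Big).$$

The case $\lambda=0$ is exact linear surrogacy under $\pi_b$. The theorem allows any $\lambda<1$ and assumes no surrogacy under $\pi_e$.

## 7 Examples

These examples are analytical. We report no simulations.

**A continuing effect.** Let the states be independent Bernoulli variables equal to the rewards, with mean $0.5$ under $\pi_b$ and $0.6$ under $\pi_e$. The soft surrogate estimator converges to $0.5+0.1h/H$, so a $10\%$ window recovers a tenth of the effect. Our assumptions hold with $\alpha=2$, $e^\kappa=1.04$ and $k=1$.

**Nonlinear feedback in any dimension.** Let the historical state follow $X_{t+1}=MX_t+Z_t$, with independent Gaussian noise of covariance $\Sigma=I-MM^\top$ and $\|M\|\le\varrho<1$. Take $d_0=\mu=N(0,I)$. Nelson's (1973) hypercontractivity theorem states that $\langle f,Bg\rangle\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$. Hölder's inequality then gives $\omega(s)\le s^{(1-\varrho)/(1+\varrho)}$, so every finite $\kappa$ is below the threshold.

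Now let the novel action add any measurable drift $u(X_t)$ with $|\Sigma^{-1/2}u|\le U$. Assumption 1 holds with $\alpha=2$ and $\kappa=U^2$. Corollary 1 applies with constants that depend only on $\varrho$ and $U$. They do not depend on the dimension or on the smoothness of $u$, and only rewards need to be recorded.

## 8 Discussion & Conclusion

For time-homogeneous hidden Markov dynamics, a short experiment predicts long-term value when the new policy diverges from history more slowly than the historical process forgets. Once the two rates are equal, this can fail completely. Within this model, Theorem 2 also addresses the question of Nam et al. about how to choose $h$.

The results have limits. The lower bounds are worst-case statements, and a particular system may be easier. The sample size is exponential in $k$, and Algorithm 1 involves a nonconvex fit. We give no method for estimating $\kappa$ or $\beta_N$. With hidden states they must come from domain knowledge or be treated as sensitivity parameters. Outcomes that are not sums of rewards are not covered.

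## Appendix A: Theory

In A.1 and A.2, put $N=k+1$ and $\beta=\beta_N$. Rényi divergence increases with its order, so we may lower $\alpha$ to $a/(a-1)$. Put $q=2a$ and $p=q/(q-1)$. Then $a(p-1)=p/2$ and $p\le\alpha$. From (1) and $B1=1$, we have $1\le\sigma_1\le N\beta$.

### A.1 Covered kernels contract volumes

Call $(F,u)$ *isotropic* if $F\ge0$, the function $u$ takes values in the unit sphere of $\mathbb R^N$, and $\int F^2uu^\top d\mu=I/N$. Taking traces gives $\|F\|_2=1$.

**Lemma 1.** If $(F,u)$ and $(F',u')$ are isotropic, then
$$J:=\iint F(x)F'(y)\,|\langle u(x),u'(y)\rangle|^a\,B(x,dy)\,\mu(dx)\le\beta .$$

*Proof.* Let $U=Fuu^\top$ and $U'=F'u'u'^\top$, and use the Frobenius norm on matrices. Then $\int\|U\|_F^2\,d\mu=1$. If $\|\varphi\|_2=1$ and $\|Y\|_F=1$, Cauchy–Schwarz gives
$$\Big\langle\int\varphi U\,d\mu,\ Y\Big\rangle^2\le\int F^2(u^\top Yu)^2d\mu\le\int F^2|Yu|^2d\mu=\frac1N .$$
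Therefore
$$\Big\|\int\varphi U\,d\mu\Big\|_F^2\le\frac1N.\tag{2}$$
The same holds for $U'$. We now bound $J$ by each term of (1).

*Singular values.* Since $a\ge2$, we have $J\le\sum_{j,j'}\langle U_{jj'},BU'_{jj'}\rangle$. Compress $B$ to the finite-dimensional span of the entries of $U$ and $U'$. The compression has singular values $s_i\le\sigma_i$, with orthonormal left singular functions $\varphi_i$ and right singular functions $\varphi_i'$. Hence
$$J\le\sum_is_i\Big\langle\int\varphi_iU,\int\varphi'_iU'\Big\rangle\le\sum_i\sigma_ib_i,\qquad b_i=\frac12\Big\|\int\varphi_iU\Big\|_F^2+\frac12\Big\|\int\varphi_i'U'\Big\|_F^2 .$$
By (2), $b_i\le1/N$. By Bessel's inequality, $\sum_ib_i\le1$. So $J\le N^{-1}\sum_{i\le N}\sigma_i$.

*Rare sets.* For $|t|\le1$, put $\psi(t)=\cosh(at)/\cosh a$. Then
$$|t|^a\le e^{-a(1-|t|)}\le\psi(t)\le\frac1{\cosh a}+t^2\le\frac1N+t^2 .$$
The second inequality holds because $e^{-x}\cosh x$ is decreasing. The third follows from the power series of $\cosh$, and the last from $a\ge\log2N$.

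Let $Z$ be standard Gaussian in $\mathbb R^N$ and set
$$f(x)=F(x)\,\frac{\cosh(\sqrt a\,\langle Z,u(x)\rangle)}{\sqrt{e^a\cosh a}} .$$
Define $f'$ from $(F',u')$ with the same $Z$. For unit vectors $v,w$,
$$\mathbb E\big[\cosh(\sqrt a\langle Z,v\rangle)\cosh(\sqrt a\langle Z,w\rangle)\big]=e^a\cosh(a\langle v,w\rangle).$$
It follows that $J\le\mathbb E\langle f,Bf'\rangle$ and $\mathbb E\|f\|_2^2=1$. By (2) with $\varphi=1$,
$$\mathbb E\|f\|_1^2\le\frac{\|F\|_1^2}N+\Big\|\int U\Big\|_F^2\le\frac2N .$$
The same bounds hold for $f'$.

Let $A=\{f>2\|f\|_1/s\}\cup\{f'>2\|f'\|_1/s\}$. Then $\mu(A)\le s$ and $\|f\mathbf 1_{A^c}\|_2\le\sqrt{2/s}\,\|f\|_1$, and likewise for $f'$. Thus
$$\langle f,Bf'\rangle\le\omega(s)\|f\|_2\|f'\|_2+\sigma_1\sqrt{2/s}\,\big(\|f\|_1\|f'\|_2+\|f\|_2\|f'\|_1\big).$$
Taking expectations and applying Cauchy–Schwarz gives $J\le\omega(s)+4\sigma_1/\sqrt{sN}$. ∎

**Lemma 2 (Lewis, 1978).** Every $N$-dimensional subspace of $L^p(\mu)$ has a basis $g=(g_1,\dots,g_N)^\top$ with $\int|g|^{p-2}gg^\top d\mu=I/N$, where the integrand is zero when $g=0$.

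*Proof.* Among bases with $\int|g|^p=1$, maximize the absolute determinant relative to a fixed basis. For every matrix $Y$, the function $\log|\det(I+\epsilon Y)|-(N/p)\log\int|(I+\epsilon Y)g|^p$ is then maximal at $\epsilon=0$. Its derivative there is $\operatorname{tr}Y-N\int|g|^{p-2}g^\top Yg$, which must vanish. ∎

We call such a $g$ a *Lewis basis*. It satisfies $\int|g|^p=1$, and the pair $(|g|^{p/2},g/|g|)$ is isotropic, with any direction chosen where $g=0$. If $O$ is orthogonal, $Og$ is also a Lewis basis. For any matrix $M$, the inequality of arithmetic and geometric means for its singular values gives
$$|\det M|^{1/N}\le\max_O\frac{\operatorname{tr}(O^\top M)}N=\max_O\int\langle Mg,\ |Og|^{p-2}Og\rangle\,d\mu.\tag{3}$$

Call a nonnegative kernel $K$ *admissible* if $(Kf)^a\le B(f^a)$ pointwise for every $f\ge0$. Such a kernel has norm at most $\sigma_1^{1/a}$ on $L^q$. Its adjoint acts on $L^p$ with the same norm.

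**Lemma 3.** Let $\mathcal T$ be a product of $m$ adjoints of admissible kernels, and let $\zeta_1,\dots,\zeta_N\in L^p$. There is a unit vector $c$ with
$$\Big\|\mathcal T\sum_ic_i\zeta_i\Big\|_p\le\beta^{m/a}\sum_i\|\zeta_i\|_p .$$

*Proof.* We may assume that the functions $\mathcal T\zeta_i$ are linearly independent, since otherwise the left side can be made zero.

First consider one factor $T=K^*$. Let $g,g'$ be Lewis bases with directions $u,u'$, and suppose $Tg=Mg'$. Put
$$G(x)=\int|g'(y)|^{p/2}\,|\langle u(x),u'(y)\rangle|^a\,B(x,dy).$$
Then
$$\begin{aligned}\int\langle Tg,|g'|^{p-2}g'\rangle\,d\mu&=\iint|g(x)|\,|g'(y)|^{p-1}\langle u(x),u'(y)\rangle\,K(x,dy)\,\mu(dx)\\&\le\int|g|\,G^{1/a}d\mu\le\Big(\int|g|^{p/2}G\,d\mu\Big)^{1/a}\le\beta^{1/a}.\end{aligned}$$
The first inequality is admissibility, using $a(p-1)=p/2$. The second is Jensen's inequality for the probability measure $|g|^p\mu$, applied to $|g|^{-p/2}G$. The third is Lemma 1. The calculation remains valid with $Og'$ in place of $g'$, so (3) gives $|\det M|^{1/N}\le\beta^{1/a}$.

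Now choose Lewis bases $g^{(0)},\dots,g^{(m)}$ for the span of the $\zeta_i$ and its successive images. Writing $\zeta=M_0g^{(0)}$, we get $\mathcal T\zeta=M_0M_1\cdots M_m\,g^{(m)}$, where $|\det M_j|^{1/N}\le\beta^{1/a}$ for $j\ge1$. By (3) and Hölder's inequality,
$$|\det M_0|^{1/N}\le\big\||\zeta|\big\|_p\le\sum_i\|\zeta_i\|_p.$$
The least singular value of $M_0\cdots M_m$ is therefore at most $\beta^{m/a}\sum_i\|\zeta_i\|_p$. Take $c$ to be a corresponding left singular vector and use $\big\||g^{(m)}|\big\|_p=1$. ∎

### A.2 Proof of Theorem 1

Assumption 1 bounds only the total divergence of a trajectory. We factor the dynamics into admissible kernels and move that total into the initial density.

Let $v_j(x)\in[1,\infty]$ equal $\exp((\alpha-1)D_\alpha)$ for the two laws of the $j$-step trajectory started at $x$. In particular, $v_0=1$. Where $v_j(x)<\infty$ and $j\ge1$, the density $L(x,\cdot)=dP(x,\cdot)/dB(x,\cdot)$ exists, and
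$$v_j(x)=\int L(x,y)^\alpha\,v_{j-1}(y)\,B(x,dy),$$
with $0\cdot\infty=0$. By Assumption 1 and data processing, $\mathbb E_{d_0}v_j\le e^{(\alpha-1)\kappa\ell}$ for $j\le\ell$.

Define
$$K_j(x,dy)=\Big(\frac{v_{j-1}(y)}{v_j(x)}\Big)^{1/\alpha}P(x,dy)$$
where $v_j(x)<\infty$, and set $K_j(x,\cdot)=0$ elsewhere. Hölder's inequality with exponents $\alpha$ and $a$ shows that $K_j$ is admissible. Write $T_j=K_j^*$.

The weights telescope, so $K_j\cdots K_1f=v_j^{-1/\alpha}P^jf$ wherever $v_j<\infty$. Let $\nu$ be the density of $d_0$ with respect to $\mu$, and put $\xi_j=\nu v_j^{1/\alpha}$. Since $\nu\le W$ and $p\le\alpha$, Jensen's inequality gives, for $j\le\ell$,
$$\|\xi_j\|_p\le W^{1/q}(\mathbb E_{d_0}v_j)^{1/\alpha}\le We^{\kappa\ell/a}.$$
The telescoping identity shows that $X_j$ has density $T_1\cdots T_j\,\xi_j$ under $\pi_e$.

Let $m=\ell-k$. For $0\le i\le k$, put $\zeta_i=T_{m+1}\cdots T_{m+i}\,\xi_{m+i}$. Then $\|\zeta_i\|_p\le\sigma_1^{k/a}We^{\kappa\ell/a}$, and $\nu_i=T_1\cdots T_m\zeta_i$ is the density of $X_{m+i}$. Lemma 3 gives a unit vector $c$ with
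$$\Big\|\sum_ic_i\nu_i\Big\|_1\le\Big\|\sum_ic_i\nu_i\Big\|_p\le NW(\sigma_1/\beta)^{k/a}(e^\kappa\beta)^{\ell/a}\le N^NW\vartheta^{\ell/a}.$$
For $t\ge m$, integrate $\sum_ic_i\nu_i$ against $P^{t-m}f$, which is bounded by one. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\eta=(k+1)^{k+1}W\vartheta^{\ell/a}$, and assume $4k\le h\le H$.

**Lemma 4.** There is $x\in\mathcal E_k$ with $|y_t-x_t|\le\xi:=8(4H)^k\eta$ for $\ell\le t\le H$.

*Proof.* If $\eta>1/2$, take $x=0$. Otherwise let $c(z)=\sum_ic_iz^i$, with $c$ from Theorem 1. Taking $f=1$ gives $|c(1)|\le\eta$. So $\tilde c=c-c(1)$ vanishes at $1$, has Euclidean coefficient norm at least $1/2$, and satisfies $|(\tilde c(S)y)_t|\le2\eta$ for all $t\ge\ell$.

Write $\tilde c$ as a scalar $b$ times factors $z-z_j$ for roots with $|z_j|\le1$ and factors $1-z/z_j$ for the other roots. The absolute coefficients of each factor sum to at most $2$, so $|b|\ge2^{-k-1}$.

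Let $\chi$ be the monic polynomial formed from the roots with $|z_j|\le1+1/H$, and let $k'$ be its degree. It is real and vanishes at $1$. For each remaining root, $1-S/z_j$ has an inverse of norm at most $H+1$ on bounded sequences indexed by $t\ge\ell$. Also, $(1+1/H)^k\le2$. Since $y$ is bounded,
$$|(\chi(S)y)_t|\le8\cdot2^k(2H)^{k-k'}\eta\qquad(t\ge\ell).$$

Let $x$ solve $\chi(S)x=0$ and agree with $y$ at times $\ell,\dots,\ell+k'-1$. We recover $y-x$ from $\chi(S)y$ by solving $k'$ first-order recurrences with zero initial values. Each multiplies the maximum over $[\ell,H]$ by at most $\sum_{i<H}(1+1/H)^i\le2H$. ∎

**Lemma 5.** Let $K=2k-1$. Suppose $(x_t)_{t\ge\ell}$ is annihilated by $\prod_{j=1}^K(S-z_j)$, where all $|z_j|\le1+1/H$. Then
$$\max_{\ell\le t\le H}|x_t|\le\Lambda\max_{\ell\le t\le h}|x_t|,\qquad\Lambda=8(22H/h)^{K-1}.$$

*Proof.* Let $b=\lfloor(h-\ell+1)/K\rfloor$, so that $b\ge1$ and $b\ge h/(4K)$. Write $t=t_0+Jb$ with $\ell\le t_0<\ell+b$. Then $J\le4KH/h$.

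The subsequence $(x_{t_0+ib})_{i\ge0}$ satisfies the recurrence with roots $w_j=z_j^b$, and its first $K$ terms have indices in $[\ell,h]$. Newton's interpolation formula gives
$$w^J\equiv\sum_{i=0}^{K-1}\gamma_i\prod_{j\le i}(w-w_j)\pmod{\textstyle\prod_{j\le K}(w-w_j)},$$
where $\gamma_i$ is the sum of the $\binom Ji$ monomials of degree $J-i$ in $w_1,\dots,w_{i+1}$.

With $R=(1+1/H)^b$, the absolute coefficients on the right sum to at most
$$R^J\sum_{i<K}2^i\binom Ji\le e\,(8H/h)^{K-1}\sum_{i<K}\frac{K^i}{i!}\le e^2(8eH/h)^{K-1}\le\Lambda .$$
Substitute the shift of the subsequence for $w$ and evaluate at $i=0$. ∎

*Proof of Theorem 2.* By Hoeffding's inequality, with probability at least $1-\delta$,
$$\max_{1\le t\le h}|\bar y_t-y_t|\le\zeta:=\sqrt{\log(2h/\delta)/(2n)}.$$
Take $x$ from Lemma 4. By the choice of $\hat x$, we have $|\hat x_t-x_t|\le2(\zeta+\xi)$ on $[\ell,h]$.

If $\chi$ and $\hat\chi$ annihilate $x$ and $\hat x$, then $\chi\hat\chi/(z-1)$ annihilates their difference. Its degree is at most $2k-1$, and we can pad it with roots at zero. Lemma 5 gives $|\hat y_t-y_t|\le3\Lambda(\zeta+\xi)$ for all $1\le t\le H$. Finally, $22H/h\le6H$, $k+1\le H$ and $H\ge4$, so
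$$3\Lambda\xi\le192\,(6H)^{2k-2}(4H)^kH^{k+1}\,W\vartheta^{\ell/a}\le(4H)^{4k}W\vartheta^{h/(2a)}.\qquad∎$$

*Proof of Corollary 1.* In the first case, $\beta_N\le\lambda+(\sigma_1-\lambda)d/N$. In the second, $\beta_N\le\lambda+4\sigma_1/\sqrt{sN}$. For $N=k+1$, the relevant bound is strictly below $e^{-\kappa}$. The conditions on $h$ and $n$ make each term of Theorem 2 at most $\varepsilon/2$.

For the last claim, let $L$ be a one-step density ratio with $\mathbb E_P\log L\le\kappa_0<\log(1/\lambda)$ and $\mathbb E_BL^2\le C$. For $0<\epsilon\le1/2$, Taylor's theorem gives
$$\mathbb E_PL^\epsilon\le1+\epsilon\kappa_0+\frac{\epsilon^2}2\,\mathbb E_B\big[L\max(1,\sqrt L)\log^2L\big]\le1+\epsilon\kappa_0+\frac32\epsilon^2C .$$
Here we used $L\log^2L\le4e^{-2}$ for $L\le1$ and $\log^2L\le16e^{-2}\sqrt L$ for $L\ge1$. So the one-step divergence of order $1+\epsilon$ is at most $\kappa_0+3\epsilon C/2$, which is below $\log(1/\lambda)$ for small $\epsilon$. Uniform one-step bounds add along trajectories. ∎

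### A.4 Proof of Theorem 3

In each part we use the fact that $P\le e^\kappa B$ implies Assumption 1 for every $\alpha$.

**(i)** Take states $0,1,\dots,H$, with $\mu(0)=1/2$ and $\mu(i)=1/(2H)$ for $i\ge1$. Let $\Sigma$ fix $0$ and rotate the cycle $1\to2\to\dots\to H\to1$. Put
$$B=\lambda\Sigma+(1-\lambda)\mathbf 1\mu,\qquad R_t=\mathbf 1\{X_t>h\}.$$
Since $\Sigma$ preserves $\mu$, the measure $\mu$ is stationary for $B$, and $\sigma_2\le\lambda$ and $\omega(s)\le\lambda+s$.

The first target kernel is $\Sigma$. The second differs only in moving from $0$ to $1$ with probability $\gamma=(1-\lambda)/(2H)$. Both are at most $B/\lambda$.

A subject starting on the cycle behaves identically in the two models. A subject starting at $0$ has $X_t\le t$ and receives no reward up to time $h$. So the observations have the same law. For $h<t\le H$, the mean rewards differ by
$$\tfrac12\big(1-(1-\gamma)^{t-h}\big)\ge\gamma(t-h)/4.$$
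Averaging over $t$ proves (i).

*Observed states.* Replace state $0$ by $HM$ copies and each other state by $M$ copies, and let every transition land on a uniformly chosen copy. The bounds on $\sigma_2$, $\omega$ and $P/B$ are unchanged. Label the copies by a uniformly random permutation within each reward level, and let the labels be observed.

Suppose the historical and experimental data contain $n'\le M$ states in total. Drawing copies without replacement changes the law of the data by at most $n'^2/M$ in total variation. After this change, the labels are uniformly random distinct labels given the rewards, so they carry no further information. Averaged over the labeling, the two laws of the data are thus within $2n'^2/M$. Distinguishing them with probability $2/3$ requires $n'=\Omega(\sqrt M)$.

**(ii)** Take states $o,z,1,\dots,h$ and reward $\mathbf 1\{X_t=z\}$. In both models, $z$ is absorbing and $j\to j-1$ for $j\ge2$.

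- Under $P$, state $1$ moves to $z$, and $o$ is absorbing.
- Under $P'$, state $1$ moves to $o$, and $o$ moves to $z$ with probability $1/H$ and otherwise stays.

Let $B=(P+P')/2$, so that $P,P'\le2B$. Put $d_0(o)=m_0=(1+h/H)^{-1}$ and $d_0(j)=m_0/H$.

Under $P'$, the mass at $o$ equals $m_0$ through time $h$. So in both models, $z$ is first hit at each time $1\le t\le h$ with probability $m_0/H$, and the observations have the same law. For $t>h$, the mean rewards differ by
$$m_0\big(1-(1-1/H)^{t-h}\big)\ge\frac{t-h}{3H}.$$
Since $h\le H/2$, the values differ by at least $1/24$.

Let $\mu(o)=\mu(z)=1/3$, and distribute the remaining mass in proportion to $16^{-j}$. Then $\mu(j)\ge5\cdot16^{-h}\ge1/H$, so $W=3$ is valid. Also $\mu B\le3\mu$, so $\sigma_1\le2$. The rows $j\ge2$ of $B$ form an operator of norm at most $1/4$, and the other rows form one of rank at most two. Hence $\sigma_3\le1/4$ and $\beta_{28}\le3/8$, which gives $\vartheta=3/4$.

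**(iii)** Take states $0,\dots,k-1$, with $d_0=\mu$ uniform and reward $\mathbf 1\{X_t=0\}$. Let $B$ have diagonal entries $e^{-\kappa}$ and equal off-diagonal entries. It is positive semidefinite with trace $ke^{-\kappa}$, so $e^\kappa\beta_{k+1}\le k/(k+1)$.

Work in $\mathbb R^{k-1}$ with the convention $e_0=0$. Let $v=e_{k-1}-e_{k-2}$, and for $0\le u\le1$ put
$$L_u=\sum_{i=1}^{k-1}(e_i-e_{i-1})(e_i-e_{i-1})^\top+u\,vv^\top .$$
Then $\|L_u\|\le6$. Set $j_0=2k-3$ and $\gamma=(4k\cdot12^{j_0+1})^{-1}$. Let $P_u$ act as $I-(\gamma/H)L_u$ on the states $1,\dots,k-1$ and send the missing mass to the absorbing state $0$. For large $H$, we have $P_u\le e^\kappa B$.

Let $\tau$ be the absorption time and let $\Delta(t)=\mathbb P_u(\tau>t)-\mathbb P_0(\tau>t)$. The binomial theorem gives
$$\Delta(t)=\frac1k\sum_j\binom tj\Big(-\frac\gamma H\Big)^j\delta_j,$$
where
$$\delta_j=\mathbf 1^\top(L_u^j-L_0^j)\mathbf 1=u\sum_{i+i'=j-1}(\mathbf 1^\top L_u^iv)(v^\top L_0^{i'}\mathbf 1).$$
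We have $L_0\mathbf 1=e_1$, and $L_0$ is tridiagonal with off-diagonal entries $-1$. So for every $u$, the quantity $v^\top L_u^i\mathbf 1$ is zero for $i<k-2$ and equals $(-1)^k$ for $i=k-2$. It follows that $\delta_j=0$ for $j<j_0$ and $\delta_{j_0}=u$. In general, $|\delta_j|\le2kuj6^{j-1}\le ku12^j$.

For $t\le H$ and $j\ge j_0$, we have $\binom tj\le\binom t{j_0}H^{j-j_0}$. By the choice of $\gamma$, the terms with $j>j_0$ have total absolute value at most half that of the term $j=j_0$. Thus $\Delta$ has constant sign and
$$\frac12\le\frac{|\Delta(t)|}{(u/k)\binom t{j_0}(\gamma/H)^{j_0}}\le\frac32\qquad(u>0,\ j_0\le t\le H).$$
Summing over $t$ shows that the values differ by at least $c'u$, where $c'>0$ depends only on $k$. The same argument with $\binom{t-1}{j-1}$ gives $|\Delta(t)-\Delta(t-1)|\le2u\,t^{j_0-1}H^{-j_0}$.

The observations are determined by $\min(\tau,h+1)$, and $\mathbb P_u(\tau=0)$ does not depend on $u$. By considering subjects who start at state $1$ and remain there until absorbed, we get $\mathbb P_0(\tau=t)\ge\gamma/(2kH)$ for $1\le t\le h$ and $\mathbb P_0(\tau>h)\ge1/(2k)$. The $\chi^2$ divergence of one trajectory is therefore at most
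$$C'u^2(h/H)^{2j_0-1}=C'u^2(h/H)^{4k-7},$$
where $C'$ depends only on $k$.

Take $u=3\varepsilon/c'$, which is at most one for small $\varepsilon$. An accurate estimator distinguishes the two models, so the laws of the data have total variation distance at least $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $nC'u^2(h/H)^{4k-7}\ge2/9$. ∎

### A.5 Proof of Theorem 4

Let $\|f\|_2=1$. By Cauchy–Schwarz, $|(P-B)f(x)|^2\le(C-1)\operatorname{Var}_{B(x,\cdot)}f$. Integrating and using stationarity gives
$$\|(P-B)f\|_2^2\le(C-1)\big(1-\|Bf\|_2^2\big).$$
Let $\psi(b)=b+\sqrt{(C-1)(1-b^2)}$. Then $\|Pf\|_2\le\psi(\|Bf\|_2)\le\sqrt C\le\sqrt2$ and $\|QPf\|_2\le\psi(\|QBf\|_2)$. The function $\psi$ increases on $[0,C^{-1/2}]$, which contains $\lambda$. So $\|QP\|\le\psi(\lambda)=\rho$. The inequality $\rho<1$ is equivalent to $C<2/(1+\lambda)$.

Let $\Pi=I-Q$, and identify its range with $\mathbb R^d$ through $\phi$. Put
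$$G_t=\Pi P^t\Pi=\mathbb E_{\pi_e}[\phi(X_0)\phi(X_t)^\top],\qquad K_j=\Pi P(QP)^{j-1}\Pi .$$
Then $y_t=b_1^\top G_tb_r$ with $|b_1|,|b_r|\le1$. Also $\|G_t\|\le\Phi$ and $\|K_j\|\le\sqrt2\rho^{j-1}$.

Insert $\Pi+Q$ between the factors of $P^t$ and group terms by the first $\Pi$ that follows a factor $P$. This gives $G_t=\sum_{j=1}^tK_jG_{t-j}$. As formal power series, $G=(I-K)^{-1}$.

Norm a truncated series by the sum of the operator norms of its coefficients. This norm is submultiplicative, so
$$\|F^{-1}\|\,\|E\|\le\tfrac12\quad\Longrightarrow\quad\|(F+E)^{-1}-F^{-1}\|\le2\|F^{-1}\|^2\|E\|.\tag{4}$$
Note that $\|I-K\|\le\Gamma$.

The sum $\sum_{t\le h}\|\hat G_t-G_t\|_F$ has mean at most $h\Phi^2/\sqrt n$. Replacing one trajectory changes it by at most $2h\Phi^2/n$. By McDiarmid's inequality, with probability at least $1-\delta$ it is at most
$$\zeta=h\Phi^2\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n.$$
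Put $\eta=2\Gamma^2\zeta+\Gamma\rho^h$. If $8H\Phi^2\eta>1$, the claim follows from clipping. Otherwise, since $\Phi\ge1$, the hypothesis of (4) holds in both of the following uses.

First apply (4) to $G$ modulo $z^{h+1}$, and add the tail $\sum_{j>h}\|K_j\|\le\Gamma\rho^h$. This gives $\|\hat K-K\|\le\eta$. Then apply (4) to $I-K$ modulo $z^{H+1}$, where $\|G\|\le2H\Phi$. This gives $\sum_{t\le H}\|\hat G_t-G_t\|\le8H^2\Phi^2\eta$. Dividing by $H$ completes the proof. ∎

## References

- Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
- Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Battocchi, K., Dillon, E., Hei, M., Lewis, G., Oprescu, M. and Syrgkanis, V. (2021). Estimating the long-term effects of novel treatments. *NeurIPS*.
- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
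- Cerrillo, J. and Cao, J. (2014). Non-Markovian dynamical maps: numerical processing of open quantum trajectories. *Physical Review Letters* 112.
- Dodds, P. G. and Fremlin, D. H. (1979). Compact operators in Banach lattices. *Israel Journal of Mathematics* 34.
- Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.
- Glück, J. (2020). Spectral gaps for hyperbounded operators. *Advances in Mathematics* 362.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.
- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.
- Louis, A., Raghavendra, P., Tetali, P. and Vempala, S. (2012). Many sparse cuts via higher eigenvalues. *STOC*.
- Miclo, L. (2015). On hyperboundedness and spectrum of Markov operators. *Inventiones Mathematicae* 200.
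- Mori, H. (1965). Transport, collective motion, and Brownian motion. *Progress of Theoretical Physics* 33.
- Nam, H., Nie, A., Gao, G., Syrgkanis, V. and Brunskill, E. (2024). Predicting long term sequential policy value using softer surrogates. arXiv:2412.20638.
- Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.
- Prentice, R. L. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine* 8.
- Sigerson, L., Cunningham, T., Chou, W., et al. (2026). Evaluating for the long term: learnings from industry. arXiv:2608.08043.
- Tran, A., Bibaut, A. and Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*.
- Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.
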